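# Trading Storage for Time and Capacity in Flows Over Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

Multicommodity flows over time can profit from storing flow at intermediate nodes. It is known that doubling the time horizon always compensates for a ban on storage, and that no smaller factor does. We ask how much additional capacity is needed when less time is granted, and we answer this question exactly. For integral transit times and integers $1\le T\le T'<2T$, any demands that can be met with storage by time $T$ can be met without storage by time $T'$, provided that all capacities are multiplied by
$$\lambda\Big(\frac{T'+1}{T'-T+1}\Big).$$
Here $\lambda$ is the binary logarithm, interpolated linearly between powers of two. For every such pair $T,T'$, this factor is best possible.

If no extra time is granted, the worst-case factor is $\Theta(\log n)$ for networks with $n$ nodes, and its supremum over instances with $k$ commodities is $k$. For time extensions by a factor $1+\varepsilon$ with $0<\varepsilon<1$, the optimal trade-off can be approached in polynomial time. Improving on it is NP-hard when flow must follow simple paths.

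## 1 Introduction

In a flow over time, flow needs a given transit time to traverse an arc, and the capacity of the arc bounds the rate at which flow may enter it. When several commodities share a network, it can pay to halt one of them at a node and let another one pass. Many networks offer no room for this. A road junction has no parking space, and an optical switch may have no buffer.

The operator of such a network can compensate in two ways: by allowing more time, or by installing more capacity. Fleischer and Skutella [4] show that twice the time is always enough. Their bound does not help if the deadline is firm or can be moved only slightly. This raises the following question. Suppose that all demands can be met by time $T$ with storage. By what factor must the capacities be increased so that they can be met by a given time $T'$ without storage? We determine this factor for all integral time horizons with $T\le T'<2T$.

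### 1.1 Results from the Literature

**A single commodity.** The maximum flows over time of Ford and Fulkerson [5] never wait at intermediate nodes, and neither do the quickest transshipments of Hoppe and Tardos [12]. Fleischer and Skutella [4, Theorem 4.4] prove that storage is of no use to a single commodity even in the presence of convex costs.

**Several commodities.** Fleischer and Skutella [4, Lemma 3.2] show that storage shortens the optimal time horizon by a factor of at most 2, and they give an instance with factor $4/3$. For the upper bound they average a flow over time and repeat the resulting static flow for $T$ time units. Repeating it for only $\varepsilon T$ time units, at a correspondingly higher rate, gives time horizon $(1+\varepsilon)T$ with capacities multiplied by $1/\varepsilon$. Groß and Skutella [8] prove that the factor 2 is tight. Their instance is a ring in which all flow must enter some arc during one particular unit of time. Our lower bounds build on this counting argument.

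**Complexity.** Hall, Hippler, and Skutella [10] prove that multicommodity flows over time are NP-hard. They also rule out an FPTAS, unless P=NP, for quickest flows that use simple paths and no storage. This variant has a 2-approximation algorithm, while the problem with storage has an FPTAS [4]. Flows without storage that may travel around cycles are studied in [7].

**Packet routing.** The closest earlier work on firm deadlines concerns indivisible packets. Adler, Rosenberg, Sitaraman, and Unger [2] consider packets with release times and deadlines on a line. They show that buffers can increase the number of delivered packets by a logarithmic factor, and by no more. The logarithmic order of magnitude below was thus known for throughput on a line. Related results for trees and meshes appear in [1], and the makespan of packet schedules without buffers is studied in [3]. We are not aware of earlier work that determines the trade-off between time and capacity, or of logarithmic bounds that hold in arbitrary networks and preserve every demand.

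### 1.2 Contributions of this Paper

Transit times are integral and costs are non-negative throughout. A flow has *congestion* at most $g$ if it obeys the capacities after they are multiplied by $g$. Define
$$\lambda(R):=j-1+R/2^j\qquad\text{for } 2^j\le R\le 2^{j+1},\quad j=0,1,2,\dots$$
This function is continuous and strictly increasing. It satisfies $\lambda(2R)=\lambda(R)+1$ and $\log_2R-0.09<\lambda(R)\le\log_2R$.

**The exact trade-off.** Let $T\le T'$ be positive integers. In Section 3 we turn any feasible flow with time horizon $T$ into a flow without storage that has time horizon $T'$ and congestion at most
$$\lambda\Big(\frac{T'+1}{T'-T+1}\Big).$$
The new flow meets the same demands, uses simple paths, and costs no more. In Section 4 we give an instance attaining this bound for every pair with $T'<2T$.

For time horizon $(1+\varepsilon)T$ with $0<\varepsilon<1$, the optimal factor is therefore $\lambda(1+1/\varepsilon)$, exponentially smaller than $1/\varepsilon$. Equivalently, for integral $g\ge1$, the worst-case slowdown with $g$-fold capacities is exactly $2^g/(2^g-1)$:

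| capacity factor | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| time factor | 2 | 4/3 | 8/7 | 16/15 |

The first column is the result of [4] and [8].

**Firm deadlines.** For $T'=T$ the factor is $\lambda(T+1)$, which grows without bound in $T$. In Section 5 we show that congestion $(2+o(1))\ln n$ suffices in every network with $n$ nodes, whatever the time horizon. No flow has to leave earlier or arrive later than before. Some networks require $(1-o(1))\log_2n$, so the leading constant remains open within a factor of $2\ln2\approx1.39$. For $k$ commodities, the supremum of the required congestion is exactly $k$.

These results also measure the throughput gained by storage. Dividing a flow of congestion $g$ by $g$ gives a feasible flow that serves a $1/g$ fraction of every demand. Conversely, our lower bounds limit the total amount delivered.

**Algorithms.** In Section 6 we approach the trade-off for time horizon $(1+\varepsilon)T$ in polynomial time. For firm deadlines, we obtain the bounds in terms of $T$ and $n$ in pseudo-polynomial time. For flows on simple paths, we prove that it is NP-hard to beat the trade-off, even when the benchmark is the best solution *without* storage.

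## 2 Preliminaries

### 2.1 Flows Over Time

We use the model of [4]. A network $\mathcal N=(V,A)$ has $n$ nodes. Each arc $e$ has a capacity $u_e>0$ and an integral transit time $\tau_e\ge0$. There are $k$ commodities. Commodity $i$ has sources with supplies, sinks with demands, and cost coefficients $c_{e,i}\ge0$. As in [4, Section 4.1], no arc enters a source or leaves a sink.

A *flow over time* with time horizon $T$ consists of measurable rates $f_{e,i}(\theta)\ge0$ that vanish outside $[0,T-\tau_e)$. Flow entering $e$ at time $\theta$ leaves it at time $\theta+\tau_e$. At an intermediate node, the amount of a commodity that has departed never exceeds the amount that has arrived, and the two amounts agree at time $T$. The flow is *storage-free* if they agree at all times. A storage-free flow is *simple* if it is a sum of storage-free flows along simple source-sink paths. Unless stated otherwise, flows satisfy all supplies and demands.

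The *congestion* of $f$ is the least $g$ with $\sum_if_{e,i}(\theta)\le g\,u_e$ for all $e$ and $\theta$. The flow is *feasible* if $g\le1$. Its cost is $\sum_{e,i}c_{e,i}\int f_{e,i}(\theta)\,d\theta$.

For positive integers $T\le T'$, consider all instances that have a feasible flow with time horizon $T$. Let $\Gamma(T,T')$ be the supremum, over these instances, of the minimum congestion of a storage-free flow with time horizon $T'$. Rational time horizons can be made integral by rescaling time, which does not affect congestion.

### 2.2 Bundles

We call the interval $[t,t+1)$ *slot* $t$. For a walk $P$, let $\tau(P)$ be its transit time and $\tau(P,e)$ the transit time of the part preceding arc $e$. Repeated occurrences of an arc are treated separately.

A *bundle* $b$ consists of an amount $x_b>0$ of one commodity, a source-sink walk $P_b$, and integral *delays* $d_{b,e}\ge0$ that are nondecreasing along $P_b$. It enters $e\in P_b$ at rate $x_b$ during slot
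$$t_{b,e}:=\tau(P_b,e)+d_{b,e}.$$
It respects the time horizon $T$ if all its delays are at most the *slack* $T-1-\tau(P_b)$. It is storage-free if all its delays are equal. A sum of bundles is feasible if
$$\sum_{b:\ e\in P_b,\ t_{b,e}=t}x_b\le u_e\qquad\text{for all arcs } e \text{ and slots } t.\tag{1}$$

**Lemma 2.1.** *A flow with integral time horizon can be replaced by a finite sum of bundles with the same time horizon, supplies, and demands, and with no larger cost or congestion. If storage is allowed, the bundles can be chosen to follow simple paths. If the flow is storage-free, or simple and storage-free, the bundles can be chosen to have the same property.*

*Proof.* Averaging all rates over each slot gives a static flow in the time-expanded network [4, Lemma 4.1]. For a storage-free flow, it uses no holdover arcs at intermediate nodes. Decompose the static flow into paths and cycles and discard the cycles. Each path is a bundle. If storage is allowed, replace closed subwalks by waiting. For a simple storage-free flow, average the rate on each path separately. ∎

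## 3 A Simple Way to Avoid Storage

Fix positive integers $T\le T'$ and let
$$q:=T'-T+1.$$
We keep the total amount of flow on every path and choose new starting times.

A path $P$ with slack $s=T-1-\tau(P)\ge0$ has $B:=T'-\tau(P)=s+q$ starting slots that respect the time horizon $T'$. A temporally repeated flow would use these slots evenly, as the average rate rule of Yao, Demers, and Shenker [13] does in processor scheduling. We use the following rule instead.

> **Rule.** Let $Q$ be the largest of the numbers $q,2q,4q,\dots$ that is at most $B$. Send half of the flow into $P$ at a constant rate during $[0,Q)$, and the other half at a constant rate during $[B-Q,B)$. Never wait.

The fraction of the flow that starts in slot $a$ is then
$$p_s(a):=\frac{\mathbf 1[0\le a<Q]+\mathbf 1[B-Q\le a<B]}{2Q}.$$

To analyze the rule, we bound these distributions for all slacks by a single function. Consider the nested sets of integers
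$$J_j:=\{q-2^jq,\dots,2^jq-1\},\qquad j=0,1,2,\dots$$
For $z\in\mathbb Z$, let $y(z):=1/(2^jq)$, where $j$ is the least index with $z\in J_j$.

**Lemma 3.1.** *For all integers $a$ and $0\le d\le s$, we have $p_s(a)\le y(a-d)$.*

*Proof.* Let $Q=2^jq$. We may assume $0\le a<B$. Then $q-B\le a-d\le B-1$. Since $B<2Q$, this gives $a-d\in J_{j+1}$ and $y(a-d)\ge1/(2Q)$. This proves the claim unless $a$ lies in both sending intervals.

In that case $B-Q\le a\le Q-1$, and so $q-Q\le a-d\le Q-1$. Hence $a-d\in J_j$ and $y(a-d)\ge1/Q$. ∎

**Lemma 3.2.** *The sum of $y$ over any $T$ distinct integers is at most $\lambda(1+T/q)$.*

*Proof.* For each $i\ge0$, the function $y$ takes the value $1/(2^iq)$ exactly $2^iq$ times. Choose $j$ with $(2^j-1)q\le T<(2^{j+1}-1)q$. The $T$ largest values add up to
$$j+\frac{T-(2^j-1)q}{2^jq}=j-1+\frac{1+T/q}{2^j}=\lambda(1+T/q).\qquad∎$$

Since $1+T/q=(T'+1)/(T'-T+1)$, the two lemmas yield the upper bound.

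**Theorem 3.3.** *Let $T\le T'$ be positive integers, and let $f$ be a feasible flow with time horizon $T$. There is a simple storage-free flow with time horizon $T'$, cost at most that of $f$, and congestion at most*
$$\lambda\Big(\frac{T'+1}{T'-T+1}\Big).$$

*Proof.* By Lemma 2.1, we may assume that $f$ is a sum of bundles on simple paths. Let $s_b$ be the slack of bundle $b$, and apply the rule to every bundle. This preserves supplies, demands, and cost, and all flow arrives by time $T'$.

By Lemma 3.1 with $d=d_{b,e}$, and then by (1), the rate into arc $e$ in slot $\theta$ is
$$\sum_{b:\,e\in P_b}x_b\,p_{s_b}\big(\theta-\tau(P_b,e)\big)\;\le\;\sum_{b:\,e\in P_b}x_b\,y(\theta-t_{b,e})\;\le\;u_e\sum_{t=0}^{T-1}y(\theta-t).$$
Lemma 3.2 completes the proof. ∎

The new flow depends only on the total amount of each commodity on each path. The original delays are needed only in the analysis.

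## 4 A Matching Lower Bound

In this section $T\le T'<2T$, and again $q=T'-T+1$.

Our networks contain special arcs called *gates*, which have capacity 1 and transit time 0. All other arcs have capacity equal to the total demand, so they never constrain bundles on simple paths. Every gate has a *critical slot*. At a gate with critical slot $\theta$, we refer to slot $\theta+t$ as *relative slot* $t$.

**Observation 4.1.** *Suppose that for each commodity there is an integer $L\ge1$ with the following property. Every storage-free bundle of this commodity with time horizon $T'$ passes gates in at least $L$ consecutive relative slots, all contained in $\{1-L,\dots,L-1\}$. Then a storage-free flow with time horizon $T'$ and rate at most $g$ on every gate delivers at most $g$ times the number of gates in total.*

Indeed, any such run of relative slots contains 0. Thus every bundle passes some gate in its critical slot, and Lemma 2.1 gives the claim.

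With storage, a bundle can pass its gates in slots that are not consecutive. We first solve the resulting packing problem and then build the network.

### 4.1 Packing Sets of Slots

For integers $L\ge q$, let
$$W_L:=\{1-L,\dots,L-q\}.$$
These sets are nested, and $|W_L|=2L-q$.

**Lemma 4.2.** *For every integer $H\ge q$ there is a finite family $\mathcal F_H$ of sets $S$ with weights $\mu_S\ge0$ such that*

1. *$q\le|S|\le H$ and $S\subseteq W_{|S|}$ for all $S\in\mathcal F_H$;*
2. *$\sum_{S\ni t}\mu_S=1$ for all $t\in W_H$;*
3. *$\sum_S\mu_S=\lambda(2H/q)$;*
4. *if $H>q$, every set of size $H$ contains the first and the last element of $W_H$.*

*Proof.* We use induction on $H$.

First let $q\le H<2q$. Take all sets $W_H\setminus Z$ with $Z\subseteq W_q$ and $|Z|=H-q$, and give them equal weights adding up to 1. Each has size $H$. They cover the elements of $W_H\setminus W_q$ with weight 1, and those of $W_q$ with weight $1-(H-q)/q$. Add the set $W_q$, which has size $q$, with weight $(H-q)/q$. The total weight is $H/q=\lambda(2H/q)$, and all four properties hold.

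Now let $H\ge2q$. Put $H^-:=\lfloor H/2\rfloor$ and $H^+:=\lceil H/2\rceil$, so that $q\le H^-\le H^+<H$. The intervals
$$Z_1:=\{1-H^-,\dots,H^+-q\},\qquad Z_2:=\{1-H^+,\dots,H^--q\}$$
have $H-q$ elements each. Their intersection is $W_{H^-}$ and their union is $W_{H^+}$.

Take the sets $W_H\setminus Z_1$ and $W_H\setminus Z_2$ with weight $1/2$ each. Add the families $\mathcal F_{H^-}$ and $\mathcal F_{H^+}$ with all weights halved. Weights of coinciding sets are added. Properties 1 and 4 are immediate, and property 2 follows from
$$\mathbf 1_{Z_1}+\mathbf 1_{Z_2}=\mathbf 1_{W_{H^-}}+\mathbf 1_{W_{H^+}}.$$
For $L\ge q$, the breakpoints of $L\mapsto\lambda(2L/q)$ are multiples of $q$. Therefore
$$L\mapsto\lambda(2L/q)\ \text{ is linear between consecutive integers } L\ge q.\tag{2}$$
Hence the total weight is
$$1+\tfrac12\lambda(2H^-/q)+\tfrac12\lambda(2H^+/q)=1+\lambda(H/q)=\lambda(2H/q).\qquad∎$$

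**Example.** For $q=1$ and $H=2^{j-1}$, the sets of positive weight are $\{0\}$ and $W_L\setminus W_{L/2}$ for $L=2,4,\dots,H$. There are $j$ of them, each of weight 1. For $H=4$ they are $\{0\}$, $\{-1,1\}$, and $\{-3,-2,2,3\}$.

### 4.2 Ring Networks

Let $N\ge(T'+1)/2$ be an integer. Positions on the ring are numbered modulo $N$.

**Lemma 4.3.** *If $T'$ is odd, there is an instance that has a feasible flow with time horizon $T$, and in which every storage-free flow with time horizon $T'$ has congestion at least $\lambda((T'+1)/q)$.*

*Proof.* Write $T'=2H-1$. Then $T=2H-q$, and $T'<2T$ implies $H\ge q$.

Place one gate at each of the $N$ positions, with critical slot $H-1$. Join the head of gate $i$ to the tail of gate $i+1$ by a *link* of transit time 1.

For each position $i$ and each size $L$ of a set of positive weight in $\mathcal F_H$, create a commodity $(L,i)$ with demand $\sum_{|S|=L}\mu_S$. It has its own source, with an arc to the tail of gate $i$. It has its own sink, with an arc from the head of gate $i+L-1$. Both arcs have transit time $H-L$. The total demand is $N\lambda(2H/q)$.

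*With storage.* The simple path of commodity $(L,i)$ has transit time $2H-L-1$ and thus slack $L-q$. For each position $i$ and each set $S=\{t_0<\dots<t_{L-1}\}$ of positive weight, send a bundle of amount $\mu_S$ that passes gate $i+r$ in relative slot $t_r$. Its delay at this gate is $t_r-(1-L+r)$. The delays are nondecreasing in $r$, and they lie between $0$ and $L-q$ because $S\subseteq W_L$. So the bundle respects the time horizon $T$.

Fix a gate and a relative slot $t$. For every set $S$ containing $t$, exactly one of the $N$ bundles belonging to $S$ uses this gate in this slot. By Lemma 4.2, the flow is feasible.

*Without storage.* A bundle of commodity $(L,i)$ passes at least $L$ gates, and it does so in consecutive slots. It reaches its first gate no earlier than slot $H-L$, which is relative slot $1-L$. It passes its last gate no later than slot $T'-1-(H-L)$, which is relative slot $L-1$. By Observation 4.1, the congestion is at least $\lambda(2H/q)$. ∎

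If $T'$ is even, there is no middle slot. We then use two lanes whose critical slots differ by one.

**Lemma 4.4.** *The statement of Lemma 4.3 also holds if $T'$ is even.*

*Proof.* Write $T'=2H$. Then $T=2H+1-q$, and $T'\le2T-2$ implies $H\ge q$.

At each position, place one gate in each lane $\nu\in\{0,1\}$, with critical slot $H-1+\nu$. For all $\nu,\nu'$, join the gate at position $i$ in lane $\nu$ to the gate at position $i+1$ in lane $\nu'$ by a link of transit time $1+\nu'-\nu$. Along every link, the relative slot increases by exactly one.

Use the families $\mathcal F_H$ and $\mathcal F_{H+1}$ together, with their full weights, and define the commodities $(L,i)$ and their demands as before. The source of $(L,i)$ has an arc of transit time $H-L+\nu$ to lane $\nu$ at position $i$. Its sink has an arc of transit time $H+1-L-\nu$ from lane $\nu$ at position $i+L-1$. Arcs whose transit time would be negative are omitted. This happens only for $L=H+1$, where flow must enter in lane 1 and leave from lane 0.

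In either lane, the earliest possible relative slot at the first gate is $1-L$. The latest possible relative slot at the last gate is $L-q$ for time horizon $T$, and $L-1$ for time horizon $T'$.

*With storage.* As before, send $\mu_S$ units from each position through the gates in the relative slots of $S$. In a relative slot belonging to $W_H$, split this flow evenly between the two lanes. Use lane 1 for the first element of $W_{H+1}$ and lane 0 for its last element. By property 4 of Lemma 4.2, no omitted arc is needed. The elements of $W_H$ are covered with total weight 2, and the other two elements of $W_{H+1}$ with weight 1. So the flow is feasible, and it has time horizon $T$.

*Without storage.* Observation 4.1 applies as in Lemma 4.3. There are $2N$ gates, and by (2) the total demand is
$$N\lambda\Big(\frac{2H}q\Big)+N\lambda\Big(\frac{2H+2}q\Big)=2N\lambda\Big(\frac{T'+1}q\Big).\qquad∎$$

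Either network can be made acyclic. Delete the links from position $N-1$ to position $0$, together with the commodities that need them. For each $L$, this removes at most $H$ of the $N$ commodities. The lower bound is thus multiplied by at least $1-H/N$, which tends to 1 as $N$ grows.

### 4.3 The Trade-Off

Theorem 3.3 and Lemmas 4.3 and 4.4 together give our main result.

**Theorem 4.5.** *For all integers $1\le T\le T'<2T$,*
$$\Gamma(T,T')=\lambda\Big(\frac{T'+1}{T'-T+1}\Big).$$
*The supremum is attained by an instance with one source and one sink per commodity. It is unchanged if only acyclic networks are admitted.*

The following form does not refer to the unit of time.

**Corollary 4.6.**

*(a) Let $\varepsilon>0$. A feasible flow with rational time horizon $T$ can be replaced by a simple storage-free flow with time horizon $(1+\varepsilon)T$, no larger cost, and congestion at most $\lambda(1+1/\varepsilon)$. For $\varepsilon<1$, no smaller constant suffices, even if non-simple flows are admitted.*

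*(b) Let $g\ge1$ and $R:=2^{\lfloor g\rfloor}(1+g-\lfloor g\rfloor)$. Consider the ratio of the optimal time horizon of storage-free flows with congestion at most $g$ to that of feasible flows with storage. Its supremum over all instances is $R/(R-1)$.*

*Proof.* (a) Rescale time so that $T$ is integral, and let $T'=\lfloor(1+\varepsilon)T\rfloor$. Then $q>\varepsilon T$, so Theorem 3.3 gives congestion at most $\lambda(1+1/\varepsilon)$. For the lower bound, apply Theorem 4.5 with $T'=\lceil(1+\varepsilon)T\rceil$ and $T\to\infty$. Eventually $T'<2T$, and $T/q$ tends to $1/\varepsilon$.

(b) We have $\lambda(R)=g$. For the upper bound, apply (a) with $\varepsilon=1/(R-1)$ to rational time horizons approaching the optimum from above. For every smaller $\varepsilon>0$ we have $\varepsilon<1$ and $\lambda(1+1/\varepsilon)>g$. By (a), some instance then has ratio at least $1+\varepsilon$. ∎

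## 5 Firm Deadlines

For $T'=T$, Theorem 4.5 gives the factor $\lambda(T+1)$. We now derive bounds that do not depend on $T$.

### 5.1 The Number of Nodes

The starting times on different paths will now be coordinated by a linear program. We bound its value with the Hardy–Littlewood maximal inequality [11], whose standard proof we include.

For a finite set $E\subseteq\mathbb Z$, let $m_E(t)$ be the supremum of $|E\cap I|/|I|$ over all finite intervals of integers $I$ containing $t$. We write $z^+:=\max\{z,0\}$.

**Lemma 5.1.** *For $0<\eta<1$, we have $\sum_{t\in\mathbb Z}(m_E(t)-\eta)^+\le2|E|\ln(1/\eta)$.*

*Proof.* For $\alpha>0$, the set $\{t:m_E(t)>\alpha\}$ is the union of the finitely many intervals $I$ with $|E\cap I|>\alpha|I|$. In a minimal subfamily with the same union, no point lies in three intervals. So the union has at most $2|E|/\alpha$ elements. Integrate over $\alpha\in[\eta,1]$. ∎

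Define
$$\Lambda(h):=2\ln h+2\ln(1+\ln h)+4.$$
For a bundle $b$, let $D_b$ be the interval of integers from its first delay to its last delay. Flow that starts in a slot of $D_b$ and never waits leaves no earlier and arrives no later than $b$.

**Lemma 5.2.** *Consider a feasible sum of bundles on simple paths with at most $h$ arcs, where $h\ge2$. Each bundle $b$ can be distributed over the starting slots in $D_b$ so that the resulting storage-free flow has congestion at most $\Lambda(h)$.*

*Proof.* Minimizing the congestion over all such distributions is a finite linear program. For weights $w_e:\mathbb Z\to\mathbb R_{\ge0}$ of finite support, let
$$z_b:=\min_{a\in D_b}\ \sum_{e\in P_b}w_e\big(\tau(P_b,e)+a\big).$$
By duality, it suffices to show for all such weights that
$$\sum_bx_bz_b\le\Lambda(h)\sum_eu_e\sum_tw_e(t).\tag{3}$$

Put $\eta:=1/(h(1+\ln h))$ and $E_e(r):=\{t:w_e(t)>r\}$. Define new weights
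$$\hat w_e(t):=\int_0^\infty\big(m_{E_e(r)}(t)-\eta\big)^+\,dr.$$
Since $\int_0^\infty|E_e(r)|\,dr=\sum_tw_e(t)$, Lemma 5.1 gives
$$\sum_t\hat w_e(t)\le2\ln(1/\eta)\sum_tw_e(t).\tag{4}$$

Fix a bundle $b$ and an arc $e\in P_b$. The interval $I:=\tau(P_b,e)+D_b$ contains $t_{b,e}$. Hence
$$\hat w_e(t_{b,e})\ge\int_0^{z_b}\Big(\frac{|E_e(r)\cap I|}{|I|}-\eta\Big)dr=\frac1{|D_b|}\sum_{a\in D_b}\min\big\{w_e(\tau(P_b,e)+a),\,z_b\big\}-\eta z_b.$$
For each $a\in D_b$, the minima on the right add up over $e\in P_b$ to at least $z_b$, by the definition of $z_b$. Therefore
$$\sum_{e\in P_b}\hat w_e(t_{b,e})\ge(1-h\eta)z_b.$$
Multiply by $x_b$, sum over $b$, and use (1) and (4):
$$(1-h\eta)\sum_bx_bz_b\le\sum_eu_e\sum_t\hat w_e(t)\le2\ln(1/\eta)\sum_eu_e\sum_tw_e(t).$$
Finally, $\ln(1+\ln h)\le\ln h$ gives
$$\frac{2\ln(1/\eta)}{1-h\eta}=2\Big(1+\frac1{\ln h}\Big)\big(\ln h+\ln(1+\ln h)\big)\le\Lambda(h).$$
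This proves (3). ∎

**Theorem 5.3.** *In a network with $n\ge2$ nodes, a feasible flow with integral time horizon can be replaced by a simple storage-free flow with the same time horizon, no larger cost, and congestion at most $\Lambda(n)=(2+o(1))\ln n$. There are instances with $n$ nodes in which every storage-free flow with the same time horizon has congestion at least $\log_2n-\log_2\log_2n-O(1)$.*

*Proof.* The upper bound follows from Lemmas 2.1 and 5.2.

For the lower bound, use Lemma 4.3 with $T=T'=2^j-1$ and $N=H=2^{j-1}$. By the example in Section 4.1, there are $jN$ commodities. The network thus has $2N+2jN=(j+1)2^j$ nodes, and it requires congestion $j$. Choose the largest $j$ with $(j+1)2^j\le n$ and add isolated nodes. ∎

### 5.2 The Number of Commodities

A single commodity with a feasible flow also has a feasible storage-free flow with the same time horizon and no larger cost [4, Theorem 4.4]. Adding such flows for $k$ commodities gives congestion at most $k$. The following nested construction, in the spirit of the line instances of [2], shows that this cannot be improved.

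**Lemma 5.4.** *For integers $k\ge1$ and $M\ge2$, there is an acyclic instance with $k$ commodities, each with one source and one sink, with the following property. It has a feasible flow with time horizon $T=2M^{k-1}-1$, and every storage-free flow with time horizon $T$ has congestion at least $1+(k-1)(1-1/M)$.*

*Proof.* Let $H:=M^{k-1}$. Arrange gates $0,\dots,H-1$ on a line, joined by links of transit time 1. Every gate has critical slot $H-1$.

For commodity $\ell\in\{0,\dots,k-1\}$, let $L:=M^\ell$ and divide the line into blocks of $L$ consecutive gates. The source has an arc to the first gate of every block, and the sink has an arc from the last gate of every block. These arcs have transit time $H-L$. The demand is $H$ for $\ell=0$ and $H(1-1/M)$ otherwise.

Every source-sink path of commodity $\ell$ passes at least $L$ gates. So Observation 4.1 applies as in Lemma 4.3 and gives the claimed congestion.

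It remains to construct a feasible flow. A bundle of commodity $\ell$ that traverses a single block has slack $L-1$. With delay $d$, it passes gate $\gamma$ in relative slot
$$1-L+(\gamma\bmod L)+d.$$
Let $U_\ell(\gamma)$ be the set of these slots for $0\le d<L$. Commodity 0 sends one unit through each gate $\gamma$, in the single slot of $U_0(\gamma)$.

For $\ell\ge1$, let $L':=L/M$ and $\kappa:=\lfloor(\gamma\bmod L)/L'\rfloor$. Then $U_{\ell-1}(\gamma)$ is the subset of $U_\ell(\gamma)$ that corresponds to the delays
$$L-(\kappa+1)L'\le d<L-\kappa L'.$$
Through each block, send unit bundles numbered $z=0,\dots,L-L'-1$. At gate $\gamma$, bundle $z$ has delay $z$ if $z<L-(\kappa+1)L'$, and delay $z+L'$ otherwise. Since $\kappa$ is nondecreasing along a block, so are the delays.

Commodity $\ell$ thus meets its demand and uses exactly the slots of $U_\ell(\gamma)\setminus U_{\ell-1}(\gamma)$ at gate $\gamma$, once each. Different commodities use disjoint slots, so the flow is feasible. ∎

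Letting $M\to\infty$ yields the following result.

**Theorem 5.5.** *Over all instances with $k$ commodities that have a feasible flow with some integral time horizon, the supremum of the congestion needed by a storage-free flow with the same time horizon is exactly $k$.*

## 6 Approximation Algorithms and Hardness

### 6.1 Computing the Flows

Consider the quickest multicommodity transshipment problem with cost bound $C$, and let $T^*$ be its optimal time horizon when storage is allowed. We use the approximation scheme of [4, Theorem 4.10] in the form given in the remark after Lemma 4.8 of that paper. For $\delta>0$, it rounds all transit times up to multiples of a rational step $\Delta$. It then finds a feasible static flow of cost at most $C$ that meets all demands in a condensed time-expanded network with time horizon $T\le(1+\delta)T^*$. The size of this network and the running time are polynomial in the input size and $1/\delta$.

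**Theorem 6.1.**

*(a) Let $\varepsilon,\delta>0$ be rational. In time polynomial in the input size and $1/\delta$, one can compute a simple storage-free flow with cost at most $C$, congestion at most $\lambda(1+1/\varepsilon)$, and time horizon at most $(1+\varepsilon)(1+\delta)T^*$.*

*(b) Let $T$ be an integer for which a flow with time horizon $T$ exists, and let $g^*$ be the minimum congestion of such a flow, with storage allowed. In time polynomial in the input size and $T$, one can compute a simple storage-free flow with time horizon $T$ and congestion at most $\min\{\lambda(T+1),\Lambda(n)\}\,g^*$.*

*Proof.* (a) Decompose the static flow into polynomially many paths, project them to $\mathcal N$, and remove closed subwalks. Waiting makes up for both the rounding and the removed subwalks. So the resulting amounts on simple paths are those of a feasible flow with time horizon $T$. After rescaling time so that $\Delta$ is integral, this flow is a sum of bundles.

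Apply the rule of Section 3 with $T'=\lfloor(1+\varepsilon)T\rfloor$. The rule needs only the total amount of each commodity on each path, and it outputs two sending intervals for each of them. The bounds follow as in Corollary 4.6.

(b) Compute a flow of congestion $g^*$ by linear programming in the time-expanded network, and decompose it into bundles on simple paths. Apply both the rule of Section 3 and the linear program of Lemma 5.2, with capacities $g^*u_e$. Return the better solution. ∎

### 6.2 Hardness for Simple Paths

We reduce from the two disjoint paths problem. Given a digraph $G$ with distinct nodes $\alpha_1,\beta_1,\alpha_2,\beta_2$, it asks for node-disjoint paths from $\alpha_1$ to $\beta_1$ and from $\alpha_2$ to $\beta_2$. This problem is NP-complete [6]. The idea of inserting copies of it into a gap instance is due to Guruswami et al. [9]. Here each copy provides a detour that can replace waiting if and only if the two paths exist.

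**Theorem 6.2.** *It is NP-hard to distinguish between*

- *instances that have a feasible simple storage-free flow with time horizon $T$, and*
- *instances that have no simple storage-free flow with time horizon $T'$ and congestion at most $g$,*

*in each of the following settings:*

*(a) $1\le T\le T'<2T$ are fixed integers and $g<\lambda\big((T'+1)/(T'-T+1)\big)$ is fixed;*

*(b) $T=T'\le n$ is part of the input and $g=(1-\delta)\log_2n$, for fixed $0<\delta<1$.*

*Proof.* Start with the instance and the feasible flow of Lemma 4.3 or 4.4. We may assume that each bundle spends its initial delay at its source, and that afterwards it waits only between consecutive gates.

Consider a link $e=(v,w)$ and an integer $\omega\ge1$ such that some bundle waits $\omega$ slots between the two gates joined by $e$. For each such pair, add a copy of $G$ whose arcs have transit time 0. Connect it by three new arcs:

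- $(v,\alpha_1)$ with transit time $\tau_e$;
- $(\beta_1,\alpha_2)$ with transit time $\omega$;
- $(\beta_2,w)$ with transit time 0.

All added arcs have capacity equal to the total demand.

Suppose that the two disjoint paths exist. Then the copy provides a simple $v$-$w$-path of transit time $\tau_e+\omega$. Replacing all waiting by such detours gives a feasible simple storage-free flow with time horizon $T$.

Suppose that they do not exist. A source-sink path can enter a copy only at $\alpha_1$ and leave it only at $\beta_2$. If a simple path used the new arc $(\beta_1,\alpha_2)$, its parts before and after this arc would contain the two disjoint paths. So every simple path through the copy takes time exactly $\tau_e$ from $v$ to $w$, and this part can be replaced by $e$. Every simple storage-free flow therefore yields a storage-free flow in the original instance with the same rates on all gates. By the proofs of Lemmas 4.3 and 4.4, time horizon $T'$ requires congestion at least $\lambda((T'+1)/q)$.

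For fixed $T$ and $T'$, the number of copies is constant. This proves (a).

For (b), let $G$ have $r$ nodes, where we may assume that $r$ is large. Put $j:=\lceil(2/\delta)\log_2r\rceil$ and start with the instance from the proof of Theorem 5.3. It has $T=2^j-1$ and requires congestion $j$. By the example in Section 4.1, the only waiting times are $L-1$ for $L=2,4,\dots,2^{j-1}$. Hence
$$T\le n\le(j+1)2^j+j\,2^{j-1}r\le(j+1)2^jr,$$
which is polynomial in $r$. For large $r$ we get $\log_2n\le(1+\delta)j$, and so $(1-\delta)\log_2n<j$. ∎

Let $0<\varepsilon<1$ and $g<\lambda(1+1/\varepsilon)$. As in Corollary 4.6, there are fixed integers $T,T'$ with $T'>(1+\varepsilon)T$ to which part (a) applies. Thus, unless P=NP, the congestion $\lambda(1+1/\varepsilon)$ in Theorem 6.1(a) cannot be replaced by any smaller constant. This remains true if $T^*$ is replaced by the optimal time horizon of feasible simple storage-free flows.
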